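# Exact pointwise rates for combinations of two and three gamma kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimators of a density on $[0,\infty)$ that are arbitrary functions of $k$ gamma kernel averages. The kernels are nonrandom, with shapes at least one, bounded means, and standard deviations of larger order than $1/n$. Accuracy is the mean squared error at a fixed point, maximized over smooth densities whose derivatives of all orders are bounded by one. We prove that nonlinear combinations gain at most a constant factor over linear ones. With two kernels, the best rate is exactly $n^{-8/9}$ in the interior and $n^{-6/7}$ at the origin. Thus, in this class, the interior rate of Fauzi and Maesono (2020) cannot be improved, while their boundary rate $n^{-8/11}$ can. With three kernels, the best rates are exactly $n^{-14/15}$ and $n^{-12/13}$. For every $k\ge2$ we construct combinations with bias of order $3k-2$ in the interior and $3k-3$ uniformly on the half-line. Their optimality for $k\ge4$ remains open.

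## 1 Introduction

Gamma kernels are a common tool for smoothing nonnegative data, since they place no mass outside the support. Let $X_1,\dots,X_n$ be independent observations with density $f$ on $[0,\infty)$. Write
$$g_{a,\theta}(y)=\frac{y^{a-1}e^{-y/\theta}}{\Gamma(a)\theta^a}$$
for the gamma density with shape $a$ and scale $\theta$. For an estimator $T$ of $f(x)$, put $MSE_f[T]=E_f[\{T-f(x)\}^2]$.

Chen (2000) averaged the kernel $g_{x/h+1,h}$ over the sample. The optimized MSE of this estimator has order $n^{-4/5}$ for $x>0$ and $n^{-2/3}$ for $x=0$. Ouimet (2026) showed that, under $L^p$ loss, it is not minimax for smoothness above two.

Faster rates are obtained by combining several averages. Igarashi and Kakizawa (2015) combined two estimators of Chen's type, either linearly or by the geometric extrapolation of Terrell and Scott (1980). They obtained $n^{-8/9}$ in the interior and $n^{-4/5}$ at the boundary. With $k$ bandwidths, Igarashi and Kakizawa (2020) reached the interior rate $n^{-4k/(4k+1)}$.

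Fauzi and Maesono (2020) changed the parameters of the kernel itself. They took the sample average $A_h$ of $g_{h^{-1/2},\,x\sqrt h+h}$ and proposed
$$A_h^2/A_{4h},\tag{1}$$
for which they reported the rates $n^{-8/9}$ in the interior and $n^{-8/11}$ at the boundary. Their parameters were selected by trial, which raises two questions:

- How much can be gained by the best choice of shapes and scales?
- How much can be gained by replacing the ratio in Eq. (1) with another function?

Classical minimax bounds do not answer these questions, because for very smooth densities the full sample permits rates arbitrarily close to $n^{-1}$. One has to bound the information that the averages retain.

In this article we answer both questions for two and for three kernels. We also improve the rates quoted above without increasing the number of kernels: at the origin for every $k\ge2$, and in the interior for every $k\ge3$. Section 2 contains the results and Section 3 gives explicit examples. Proofs are in the appendices.

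## 2 Best rates for combinations of gamma kernels

Fix $k\ge1$ and $x\ge0$. For $i=1,\dots,k$, let $K_i=g_{a_i,\theta_i}$, with mean $\mu_i=a_i\theta_i$ and standard deviation $\sigma_i=\sqrt{a_i}\,\theta_i$. We consider all estimators
$$\Phi(A_1,\dots,A_k),\qquad A_i=\frac1n\sum_{j=1}^nK_i(X_j),\tag{2}$$
where $\Phi$ is a Borel function. The function $\Phi$ and the parameters are nonrandom, and they may depend on $n$ and $x$ in any way. We use two assumptions.

A1. For all $i$ and $n$, $a_i\ge1$ and $\mu_i\le M$, where $M$ is a constant.

A2. As $n\to\infty$, $n\min_i\sigma_i\to\infty$.

The condition $a_i\ge1$ says that $K_i$ is bounded. The kernels of Chen and of Fauzi and Maesono satisfy both assumptions for large $n$ when $h\to0$ and $nh\to\infty$.

Let $\mathcal F_s$ be the class of $s$ times continuously differentiable densities on $[0,\infty)$ with $|f^{(j)}|\le1$ for $0\le j\le s$, and let $\mathcal F_\infty=\bigcap_s\mathcal F_s$. Let $V$ be the real span of $K_1,\dots,K_k$. The first theorem shows that the best rate is always available from a linear $\Phi$.

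**Theorem 2.1** *Assume A1 and A2, and let $1\le s\le\infty$. There is $c>0$, depending only on $k$ and $M$, such that for all large $n$,*
$$\inf_\Phi\sup_{f\in\mathcal F_s}MSE_f[\Phi(A_1,\dots,A_k)]\ \ge\ c\inf_{c_1,\dots,c_k}\sup_{f\in\mathcal F_s}MSE_f\Big[\sum_{i=1}^kc_iA_i\Big].$$

**Remark 2.2** Comparing linear and nonlinear estimators through a modulus of continuity follows Donoho and Liu (1991) and Donoho (1994). The new difficulty is that the full sample may distinguish our two test densities perfectly. We need a total variation bound for the averages alone. It must hold when the kernels nearly coincide and when their widths have different orders.

The linear problem is governed by sign changes. Their connection with the order of a kernel is classical; see Gasser et al. (1985).

**Theorem 2.3** *Assume A1 and A2. Suppose that, for every $n$, each function in $V$ changes sign at most $z$ times on $(0,\infty)$. Put $r=z+1$ if $x=0$, and $r=z+2$ if $x>0$. Then*
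$$\liminf_{n\to\infty}\ n^{\frac{2r}{2r+1}}\inf_\Phi\sup_{f\in\mathcal F_\infty}MSE_f[\Phi(A_1,\dots,A_k)]>0.$$

To apply this theorem, let $Z_k$ be the largest number of sign changes on $(0,\infty)$ of a sum $\sum_{i=1}^kc_iy^{\alpha_i}e^{\beta_iy}$ with real parameters. Clearly $Z_1=0$. Also $Z_2\le2$, since a nonconstant function $\alpha\log y+\beta y$ takes each value at most twice. For $k\ge3$,
$$Z_k\le\frac{k^3}3-\frac{3k^2}2+\frac{25k}6-3,\qquad\text{in particular } Z_3\le5.\tag{3}$$
Indeed, a nonzero function $\sum_{i=1}^kc_it^{u_i}(1-t)^{v_i}$ with rational exponents has at most this many zeros in $(0,1)$. This is due to Li et al. (2003) for $k=3$, and to El Hilany and Tavenas (2024, Theorem 1.1) in general. The function $y^\alpha e^{\beta y}$ is the pointwise limit of $y^u(1-y/N)^v$ as $N\to\infty$, $u\to\alpha$ and $v/N\to-\beta$. Sign changes persist under this approximation, which gives Eq. (3).

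**Remark 2.4** If the kernels share a shape or share a scale, Descartes' rule for exponential sums permits $z=k-1$. At $x=0$, all of Chen's kernels have shape one. Hence, under A1 and A2, no function of $k$ of his estimators has a better worst-case rate there than $n^{-2k/(2k+1)}$.

When both parameters vary, each additional kernel can raise the order of the bias by three. In the next theorem, $h$ is the order of the standard deviations of the kernels.

**Theorem 2.5** *Let $k\ge2$. There is a constant $C=C(k)$ with the following property. For all $x\ge0$ and $h>0$, there are $k$ gamma kernels with*
$$a_i\ge1,\qquad\mu_i\le C(x+h),\qquad h/C\le\sigma_i\le Ch,$$
*and a linear combination $\widehat f(x)=\sum_ic_iA_i$, such that*
$$\sup_{f\in\mathcal F_{3k-3}}MSE_f[\widehat f(x)]\le C\Big(h^{6k-6}+\frac1{nh}\Big).\tag{4}$$
*If $x\ge Ch$, then also*
$$\sup_{f\in\mathcal F_{3k-2}}MSE_f[\widehat f(x)]\le C\Big((1+x^{-2})h^{6k-4}+\frac1{nh}\Big).\tag{5}$$

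Taking the positive part makes $\widehat f(x)$ nonnegative and does not increase its error. Optimizing $h$ gives the rate $n^{-2r/(2r+1)}$, with $r=3k-3$ uniformly in $x\ge0$, and with $r=3k-2$ at a fixed $x>0$. These choices satisfy A1 and A2. For $k=2$ and $k=3$ they meet the lower bound of Theorem 2.3.

**Corollary 2.6** *Among all estimators of the form (2) satisfying A1 and A2, the best order of $\sup_{f\in\mathcal F_\infty}MSE_f$ is as follows.*

| Number of kernels | $x=0$ | fixed $x>0$ |
|---|---|---|
| $k=2$ | $n^{-6/7}$ | $n^{-8/9}$ |
| $k=3$ | $n^{-12/13}$ | $n^{-14/15}$ |

**Remark 2.7** The rates for $k=3$ require a sum of three terms with five sign changes. The same phenomenon underlies the counterexample of Haas (2002) to Kouchnirenko's conjecture, in which two trinomials have five common positive roots.

Finally, the rate $n^{-6/7}$ cannot be reached by keeping the ratio in Eq. (1) and changing only the kernels.

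**Theorem 2.8** *Let $k=2$ and $x=0$, and assume A1 and A2. For the three densities $f_l=(g_{1,2}+l\,g_{2,2})/(1+l)$, $l=0,1,2$,*
$$\liminf_{n\to\infty}\ n^{4/5}\max_{l=0,1,2}MSE_{f_l}[A_1^2/A_2]>0.$$

These densities are smooth and positive at the origin. The order $n^{-4/5}$ is the one that Igarashi and Kakizawa (2015) obtained for such densities by geometric extrapolation.

## 3 Numerical examples

At the origin, the optimal rates are attained with rational parameters. The $j$th moment of a gamma density with mean $\mu$ and scale $\theta$ is $\mu(\mu+\theta)\cdots(\mu+(j-1)\theta)$, so the following calculations are exact.

For two kernels, take
$$K=4g_{1,3h}-3g_{2,2h}.$$
Its moments of orders $0,1,2,3$ are $1,0,0,72h^3$, and $\int K^2=547/(600h)$. For $f\in\mathcal F_3$ and $h\to0$, the estimator $\widehat f(0)=n^{-1}\sum_jK(X_j)$ therefore satisfies
$$Bias[\widehat f(0)]=12f'''(0)h^3+o(h^3),\qquad Var[\widehat f(0)]=\frac{547f(0)+o(1)}{600\,nh}.$$

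For three kernels, take
$$K=\tfrac17\left(1350\,g_{51/37,\,74h}-1904\,g_{6/5,\,75h}+561\,g_{1,\,60h}\right).$$
The weights sum to one, and each row of moments in Table 1 is orthogonal to $(1350,-1904,561)$. Hence the bias is $O(h^6)$ on $\mathcal F_6$, and $h\asymp n^{-1/13}$ gives the rate $n^{-12/13}$.

**Table 1** Moments of the three kernels when $h=1$

| Order | $g_{51/37,\,74}$ | $g_{6/5,\,75}$ | $g_{1,\,60}$ |
|---|---|---|---|
| 1 | 102 | 90 | 60 |
| 2 | 17952 | 14850 | 7200 |
| 3 | 4488000 | 3564000 | 1296000 |
| 4 | 1454112000 | 1122660000 | 311040000 |
| 5 | 578736576000 | 437837400000 | 93312000000 |

These examples concern rates. We make no claim about their performance in small samples.

## 4 Conclusion

Under A1 and A2, we determined the best worst-case pointwise rates available from two and from three gamma kernel averages. With two kernels, the interior exponent $8/9$ is optimal. The boundary exponent $8/11$ can be raised to $6/7$ and no further, and going beyond $4/5$ requires giving up the ratio in Eq. (1). For $k\ge4$ our bounds do not meet. For example, when $k=4$ the interior order $r=10$ is attained, and orders above $13$ are excluded. Data-dependent kernel parameters are not covered by our lower bounds.

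## Proof of Theorem 2.1

Throughout the proofs, $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure, and $c,C$ are positive constants that may change from line to line. We need two lemmas.

**Lemma A.1** *There is an integer $L=L(k)$ such that the following holds whenever $a_1,\dots,a_k\ge1$. Divide each interval $[\mu_i,\mu_i+\sigma_i]$ into $L$ equal cells. For every $F\in V$, there are an index $i$ and a cell of the $i$th interval on which $F'$ is monotone and $|F'|\ge L^{-1}\sigma_i^{-3/2}\|F\|$.*

*Proof.* Suppose that for each $L$ there is a counterexample $(K_1,\dots,K_k,F)$. Necessarily $F\neq0$. We let $L\to\infty$ and pass to subsequences freely. After deleting repetitions, the kernels are distinct, and hence linearly independent.

*Step 1: grouping the kernels.* Put $\epsilon_i=\sigma_i/\mu_i=a_i^{-1/2}\le1$. The formula
$$(U_iF)(w)=(\epsilon_iy)^{1/2}F(y),\qquad y=\mu_ie^{\epsilon_iw},$$
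defines an isometry of $L^2(0,\infty)$ onto $L^2(\mathbb R)$. With $s_{ij}=\epsilon_j/\epsilon_i$ and $d_{ij}=\epsilon_i^{-1}\log(\mu_j/\mu_i)$, we have
$$(U_iU_j^{-1}G)(w)=s_{ij}^{-1/2}G\big((w-d_{ij})/s_{ij}\big).\tag{6}$$
We may assume that all $\epsilon_i$, $s_{ij}$ and $d_{ij}$ converge in $[-\infty,\infty]$. Call $i$ and $j$ equivalent if $\log s_{ij}$ and $d_{ij}$ have finite limits. This is an equivalence relation.

Steps 2 and 3 prove the following claim for each class, which we label $\{1,\dots,p\}$. *If $G\ne0$ lies in the span of $H_j=U_1K_j$, $j\le p$, then a subsequence of $G/\|G\|$ converges in $L^2(\mathbb R)$ to an entire function.*

*Step 2: local bounds.* Write $\epsilon=\epsilon_1$, $\epsilon_0=\lim\epsilon$ and $d_j=d_{1j}$. The function $H_j$ is a constant multiple of the entire function $\exp\{(a_j-\frac12)\epsilon w-a_je^{\epsilon(w-d_j)}\}$. Its logarithmic derivative is
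$$\ell_j(w)=\epsilon a_j\big(1-e^{\epsilon(w-d_j)}\big)-\epsilon/2 .$$
Since $\epsilon^2a_j$ has a finite positive limit, the $\ell_j$ are uniformly bounded on compact subsets of $\mathbb C$.

We use the classical Wronskian factorization, which Voorhoeve and van der Poorten (1975) applied to counting zeros. Let $W_0=1$, and let $W_j$ be the Wronskian of $H_1,\dots,H_j$. Then $W_j=H_1\cdots H_jP_j(e^{\epsilon w})$, where $P_j$ is a nonzero polynomial of degree at most $j(j-1)/2$. Put
$$\rho_j=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}},\qquad G_0=G,\qquad G_j=G_{j-1}'-\rho_jG_{j-1}.$$
By induction, $G_j$ is the Wronskian of $H_1,\dots,H_j,G$ divided by $W_j$, so $G_p=0$. Thus $\mathbf G=(G_0,\dots,G_{p-1})^\top$ satisfies
$$\mathbf G'=\{\operatorname{diag}(\rho_1,\dots,\rho_p)+\mathbf T\}\mathbf G,\tag{7}$$
where $\mathbf T$ is a shift matrix, of norm at most one.

The zero set $\Sigma$ of $W_1\cdots W_p$ is a union of at most $p^3$ translates of $2\pi\mathrm i\epsilon^{-1}\mathbb Z$. Call a horizontal or vertical line *good* if its distance from $\Sigma$ is at least $\eta$. For a small $\eta=\eta(p)>0$, every horizontal or vertical strip of width $1/4$ contains a good line.

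The difference $\rho_j-\ell_j$ is a sum of at most $p^2$ terms $\pm\epsilon/(1-\zeta e^{-\epsilon w})$, where $\zeta$ is a root of $P_j$ or $P_{j-1}$. Since $|1-e^t|\ge c\min\{1,\operatorname{dist}(t,2\pi\mathrm i\mathbb Z)\}$, we have $|\rho_j-\ell_j|\le C$ at distance at least $\eta/2$ from $\Sigma$.

Normalize $G$ by $\max_{|w|\le1}|G(w)|=1$. Two good lines cross in the disc $|w|\le1/2$, and Cauchy's estimates bound $\mathbf G$ at the crossing point. Starting there, apply Gronwall's inequality to Eq. (7) along good lines. This bounds $\mathbf G$ on the part of every good line lying in a given compact set, uniformly along the sequence. The maximum principle on rectangles with good sides then shows that $G$ is uniformly bounded on compact sets.

*Step 3: tails.* Write $w=u+\mathrm iv$. Choose two good horizontal lines in $|v|\le1$, one on each side of the real axis. For $|v|\le1$ we have $\cos\epsilon v\ge e^{-\epsilon}$, so
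$$\operatorname{Re}\ell_j\le-\epsilon^2a_j(u-d_j-1).$$
Hence, for a fixed large $R$, all $\operatorname{Re}\rho_j\le-2$ on the two lines when $u\ge R$. By Eq. (7), $|\mathbf G|\le Ce^{-u}$ there. For each member of the sequence, $e^wG(w)\to0$ as $u\to\infty$, uniformly in $|v|\le1$. The maximum principle on the half-strip gives $|G(u)|\le Ce^{-u}$ for $u\ge0$.

For the left tail, suppose first that $\epsilon_0=0$. When $u\le-R$,
$$\operatorname{Re}\ell_j\ge\epsilon a_j\big(1-e^{-\epsilon(R+d_j)}\big)-\epsilon/2=\epsilon^2a_j(R+d_j)+o(1).$$
So, for a fixed large $R$, eventually all $\operatorname{Re}\rho_j\ge2$ on the two lines when $u\le-R$. Also $(a_j-\frac12)\epsilon\to\infty$, so eventually $e^{-w}G(w)$ vanishes at the left end of the strip. The same argument gives $|G(u)|\le Ce^u$ for $u\le0$.

Suppose next that $\epsilon_0>0$. Since $a_j\ge1$, each function $\widetilde G=e^{-\epsilon w/2}G$ is bounded on $\operatorname{Re}w\le0$. Translation by $2\pi\mathrm i/\epsilon$ multiplies its $j$th term by $e^{2\pi\mathrm ia_j}$. For $0\le v\le2\pi/\epsilon$, the sequence $b_l=\widetilde G(\mathrm iv+2\pi\mathrm il/\epsilon)$, $l\in\mathbb Z$, therefore satisfies a linear recurrence of order $p$ whose characteristic roots have modulus one. Induction on $p$ gives
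$$|b_l|\le C_p(1+|l|)^{p-1}\max(|b_0|,\dots,|b_{p-1}|).$$
By Step 2, $\widetilde G(w)/(1-w)^{p-1}$ is then uniformly bounded on the imaginary axis. By the Phragmén–Lindelöf principle, the same bound holds in the left half-plane. Thus $|G(u)|\le C(1+|u|)^{p-1}e^{\epsilon u/2}$ for $u\le0$.

In both cases, Montel's theorem and dominated convergence give a subsequence that converges locally uniformly in $\mathbb C$ and in $L^2(\mathbb R)$. The limit is nonzero by the normalization. This proves the claim.

*Step 4: the contradiction.* Decompose $F$ according to the classes. Scale it so that the largest component has norm one, and suppose that this component belongs to the class of the index $1$. Then $\|F\|\le k$. By the claim, the image of this component under $U_1$ converges in $L^2$ to an entire function $H$ with $\|H\|=1$.

The images of the other components under $U_1$ tend to zero in measure on $[0,1/2]$. Indeed, by the claim and approximation in $L^2$, it suffices to check this for Eq. (6) with a fixed continuous $G$ of compact support. For inequivalent indices, either the supremum in Eq. (6) tends to zero, or its support shrinks in length to zero, or its support escapes to infinity.

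Along a subsequence, for almost every $w\in[0,1/2]$, we obtain
$$\sigma_1^{1/2}F(\mu_1e^{\epsilon w})\to e^{-\epsilon_0w/2}H(w).$$
The limit is analytic. It is not constant, because $H\in L^2(\mathbb R)$ and $H\neq0$.

The function $F''$ has at most $Z_{3k}$ sign changes, and we may assume that their positions in the variable $w$ converge in $[-\infty,\infty]$. So there is a subinterval of $(0,1/2)$ on which the limit is strictly monotone, and on whose image $F'$ is eventually monotone. Choose four points of convergence $w_1<\dots<w_4$ in it, and put $y_l=\mu_1e^{\epsilon w_l}$. These points lie in $[\mu_1,\mu_1+\sigma_1]$, and the ratios $(y_{l+1}-y_l)/\sigma_1$ have positive limits.

On $[y_2,y_3]$, the derivative $F'$ lies between the difference quotients over $[y_1,y_2]$ and $[y_3,y_4]$. After multiplication by $\sigma_1^{3/2}$, these have nonzero limits of the same sign. For large $L$, the interval $[y_2,y_3]$ therefore contains a cell with the required properties. This is a contradiction. ∎

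Let $\Pi$ be the orthogonal projection of $L^2(0,\infty)$ onto $V$.

**Lemma A.2** *Under A1 and A2, there is $\delta=\delta(k,M)\in(0,1/2)$ such that the following holds for all large $n$. Let $u_0,u_1$ be densities bounded by one, with $\|\Pi(u_0-u_1)\|\le n^{-1/2}$. Then the laws of $(A_1,\dots,A_k)$ under the densities $(1-\delta)e^{-y}+\delta u_l(y)$, $l=0,1$, are at total variation distance at most $1/2$.*

*Proof.* Let $\mathbf b=(b_1,\dots,b_p)$ be an orthonormal basis of $V$, where $p\le k$. Observing the averages is equivalent to observing $S=n^{-1/2}\sum_j\{\mathbf b(X_j)-\mathbf m\}$, where $\mathbf m$ is the mean of $\mathbf b(X_1)$ for $l=0$. Write $S_l$ for this statistic under the $l$th density. Then $E|S_0|^2\le k$.

The $kL$ cells $I$ of Lemma A.1 lie in $[0,2M]$. With $\kappa=e^{-2M}/(2kL)$, we have $(1-\delta)e^{-y}\ge\kappa\sum_I1_I(y)$. We can therefore couple the two samples by giving each observation an independent label:

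- With probability $\kappa|I|$ the label is $I$, and both samples receive the same uniform point of $I$.
- With probability $\delta$ the samples receive points drawn from $u_0$ and $u_1$, respectively.
- Otherwise both receive the same point, drawn from the remaining part of $(1-\delta)e^{-y}$.

Under this coupling,
$$E|S_0-S_1|^2\le n\delta^2\|\Pi(u_0-u_1)\|^2+4k\delta\le5k\delta.\tag{8}$$
Let $\Omega$ be the event that every label $I$ occurs at least $\kappa n|I|/2$ times. By A2, $P(\Omega)\to1$.

Given $\xi\in\mathbb R^p\setminus\{0\}$, apply Lemma A.1 to $F=\xi\cdot\mathbf b/\sqrt n$, and let $Y$ be uniform on the resulting cell $I$. The density of $F(Y)$ is monotone on its support and bounded by $1/\tau$, where $\tau=L^{-5/2}|\xi|(n|I|)^{-1/2}$. So the density of $F(Y)$ modulo $2\pi$ is at most $1/\tau+1/(2\pi)$. Under this constraint, $|Ee^{\mathrm iF(Y)}|$ is largest for the uniform law on an arc. Hence
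$$|Ee^{\mathrm iF(Y)}|\le\frac{\sin t}t\le(1+c\tau^2)^{-1/2},\qquad t=\frac{\pi\tau}{2\pi+\tau}.$$
The second inequality holds because $\{(t/\sin t)^2-1\}/\tau^2$ is positive and continuous in $\tau$, with positive limits at $0$ and $\infty$.

Given the labels, the observations are independent. For $l=0,1$, it follows that
$$\big|E[e^{\mathrm i\xi\cdot S_l}1_\Omega]\big|\le\Big(1+\frac{c|\xi|^2}{n|I|}\Big)^{-\kappa n|I|/4}\le(1+c_1|\xi|^2)^{-k},$$
where $c_1=c_1(k,M)>0$. The last step is Bernoulli's inequality, which applies once $\kappa n|I|\ge4k$ for all cells.

This bound is integrable on $\mathbb R^p$. By Fourier inversion and Eq. (8), the measures $P(S_l\in\cdot\,,\Omega)$ have densities that differ everywhere by at most
$$\chi(\delta)=\max_{p\le k}\int_{\mathbb R^p}\min\big\{|\xi|\sqrt{5k\delta},\ 2(1+c_1|\xi|^2)^{-k}\big\}\,d\xi .$$
By dominated convergence, $\chi(\delta)\to0$ as $\delta\to0$. For any Borel set $B$ and any $R\ge1$,
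$$P(S_0\in B)-P(S_1\in B)\le P(\Omega^c)+k/R^2+(2R)^k\chi(\delta).$$
Choose $R$, then $\delta$, then $n$, so that each term is at most $1/6$. ∎

We now prove the theorem. The set $\mathcal D=\mathcal F_s-\mathcal F_s$ is convex and symmetric. Put
$$\omega=\sup\{D(x):D\in\mathcal D,\ \|\Pi D\|\le n^{-1/2}\}.$$
If $u_0,u_1\in\mathcal F_s$, both mixtures in Lemma A.2 belong to $\mathcal F_s$, and their values at $x$ differ by $\Delta=\delta|u_0(x)-u_1(x)|$. When the lemma applies, any estimator (2) errs by at least $\Delta/2$ with probability at least $1/4$ under one of them. Hence
$$\inf_\Phi\sup_{f\in\mathcal F_s}MSE_f[\Phi(A_1,\dots,A_k)]\ge\delta^2\omega^2/16.\tag{9}$$

For any $D\in\mathcal D$, dividing $D$ by $\max(1,\sqrt n\|\Pi D\|)$ shows that $D(x)\le\omega+\omega\sqrt n\|\Pi D\|$. Equivalently,
$$\sup_{D\in\mathcal D}\ \min_{F\in V,\ \|F\|\le\omega\sqrt n}\Big\{D(x)-\int FD\Big\}\le\omega .$$
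The expression in braces is affine in each argument, and it depends on $D$ only through the finite-dimensional vector $(D(x),\Pi D)$. By the minimax theorem, one $F$ works for all $D$. Take $D=\pm(f-g_{1,T})$ and let $T\to\infty$. We obtain $F\in V$ with
$$\|F\|\le\omega\sqrt n,\qquad\sup_{f\in\mathcal F_s}\Big|f(x)-\int Ff\Big|\le\omega.\tag{10}$$
The linear estimator $n^{-1}\sum_jF(X_j)$ thus has MSE at most $2\omega^2$ on $\mathcal F_s$. Together with Eq. (9), this proves the theorem. ∎

## Proof of Theorem 2.3

Take $s=\infty$ and $F$ as in Eq. (10). By Eq. (9), it suffices to prove that $\omega\ge cn^{-r/(2r+1)}$.

The densities $g_{j+1,2}$, $j=0,1,\dots$, belong to $\mathcal F_\infty$. Indeed, they are bounded by $1/2$ and satisfy $g_{j+1,2}'=(g_{j,2}-g_{j+1,2})/2$, with $g_{0,2}=0$. Therefore
$$\Big|Q(x)e^{-x/2}-\int F(y)Q(y)e^{-y/2}dy\Big|\le C\omega\tag{11}$$
for every polynomial $Q$ of degree at most $r$ whose coefficients have absolute sum at most one.

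List the points where $F$ changes sign, and add $x$ to the list, once if $x=0$ and twice if $x>0$. Call the listed points $t_l$, and put
$$Q(y)=\prod_l\frac{y-t_l}{1+t_l}.$$
Then $Q(x)=0$, and $FQ$ does not change sign on $(0,\infty)$. By Eq. (11), $\int|FQ|e^{-y/2}dy\le C\omega$.

For $0<\eta\le1/2$, let $B=\bigcup_l\{y\ge0:|y-t_l|<\eta(1+t_l)\}$. Outside $B$ we have $|Q|\ge\eta^r$. Also
$$\int_Be^{-y}dy\le2r\eta\sup_{t\ge0}(1+t)e^{(1-t)/2}\le C\eta.$$
Use Eq. (11) with the constant polynomial $1$, and then the Cauchy–Schwarz inequality on $B$. This gives
$$e^{-x/2}\le C\omega+\int|F(y)|e^{-y/2}dy\le C\omega\big(1+\sqrt{n\eta}+\eta^{-r}\big).$$
The choice $\eta=n^{-1/(2r+1)}$ completes the proof. ∎

## Proof of Theorem 2.5

Put $m=3k-4$, $d=2k-3$ and $\mathcal O=\{1,3,\dots,d-2\}$. The set $\mathcal O$ has $k-2$ elements.

*Step 1: a sum of $k$ terms with a zero of multiplicity $m$.* We perturb the Taylor expansion of $\sinh(\varepsilon y)$. Let $p\in\mathbb R^m$ have coordinates $p_0,\dots,p_{d-1}$ and $q_j$, $j\in\mathcal O\cup\{0\}$. Define
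$$G_{\varepsilon,p}(y)=\varepsilon^{-d}\Big[\tfrac12e^{\varepsilon y+2\varepsilon^d(p_0+q_0\log y)}-\tfrac12e^{-\varepsilon y}-\sum_{j\in\mathcal O}\frac{(\varepsilon y)^j}{j!}e^{-j!\,\varepsilon^{d-j}(p_j+p_{j+1}y+q_j\log y)}\Big].$$
For $\varepsilon\ne0$, this is a linear combination of $k$ functions $y^\alpha e^{\beta y}$. It extends analytically to $\varepsilon=0$, with
$$G_{0,p}(y)=\frac{y^d}{d!}+\sum_{j=0}^{d-1}p_jy^j+\sum_{j\in\mathcal O\cup\{0\}}q_jy^j\log y .$$

In the variable $\log y$, the $m$ functions multiplying the parameters form a basis of solutions of a linear differential equation of order $m$ with constant coefficients. Together with $y^d$, they form such a basis for an equation of order $m+1$. By uniqueness for initial value problems, the map $p\mapsto(G_{0,p}^{(j)}(1))_{0\le j<m}$ is an affine bijection, and $G_{0,p}^{(m)}(1)\ne0$ at its zero.

By the implicit function theorem, we can fix a small $\varepsilon>0$ and a point $p^*$ with the following properties, where $G_p=G_{\varepsilon,p}$. On a closed ball $\mathcal B$ centered at $p^*$, we have $G_p^{(m)}(1)\ne0$, and
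$$\Psi(p)=\big(G_p^{(j)}(1)/G_p^{(m)}(1)\big)_{0\le j<m}$$
is a diffeomorphism onto its image, with $\Psi(p^*)=0$.

*Step 2: exact moment conditions.* For large real $N$, put $\gamma=g_{N,1/N}$. Its orthogonal polynomials $\pi_j$ are rescaled Laguerre polynomials, given by Rodrigues' formula $\pi_j\gamma=(-1)^jg_{N+j,1/N}^{(j)}$. The leading coefficient and squared norm of $\pi_j$ are
$$\kappa_j=\frac{N^{2j}}{N(N+1)\cdots(N+j-1)}\sim N^j,\qquad\int\pi_j^2\gamma=j!\,\kappa_j .$$
The standardized moments of $\gamma$ converge to normal moments. Hence $N^{-j/2}\pi_j(1+u/\sqrt N)$ converges coefficientwise to the Hermite polynomial $He_j(u)$.

For $j\le m+1$, integration by parts gives
$$\psi_j(p):=\int G_p\pi_j\gamma=\int G_p^{(j)}g_{N+j,1/N}\ \longrightarrow\ G_p^{(j)}(1)\qquad(N\to\infty).$$
The convergence is uniform on $\mathcal B$. To see this, note that $|G_p^{(j)}(y)|\le C(y^{-C}+e^{Cy})$, and that every fixed power of this bound has bounded integral against $g_{N+j,1/N}$ as $N\to\infty$. Thus $\Psi_N=(\psi_j/\psi_m)_{j<m}$ converges uniformly to $\Psi$. By Brouwer's theorem, $\Psi_N(\mathcal B)$ contains a fixed neighborhood of zero for all large $N$.

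Let $\xi_N>0$ be the smallest zero of $\pi_{m+1}$. Then $\sqrt N(\xi_N-1)$ tends to the smallest zero of $He_{m+1}$, which is not a zero of $He_m$. By interlacing, $|\pi_j/\pi_{j+1}|$ is increasing to the left of the zeros of $\pi_{j+1}$. So, for $j<m$,
$$\sup_{0\le\xi\le\xi_N}\Big|\frac{\pi_j(\xi)}{\pi_m(\xi)}\Big|=\Big|\frac{\pi_j(\xi_N)}{\pi_m(\xi_N)}\Big|=O(N^{(j-m)/2}).$$

Fix a large $N_0$. For every $N\ge N_0$ and $\xi\in[0,\xi_N]$, we can now choose $p\in\mathcal B$ with $\Psi_N(p)=(\pi_j(\xi)/\pi_m(\xi))_{j<m}$. Put $b=\pi_m(\xi)/\psi_m(p)$ and $F=bG_p\gamma$. Then $\int F\pi_j=\pi_j(\xi)$ for $j\le m$, that is,
$$\int FQ=Q(\xi)\qquad\text{for all polynomials }Q\text{ of degree at most }m.\tag{12}$$

*Step 3: bias and variance.* Given $x$ and $h$, set
$$N=\max(N_0,x^2/h^2),\qquad\lambda=h\sqrt N/\xi_N,\qquad\xi=x/\lambda,\qquad K(y)=\lambda^{-1}F(y/\lambda).$$
Then $0\le\xi\le\xi_N$. The function $K$ is a linear combination of $k$ gamma densities with shapes $N+O(1)$ and scales $\lambda/(N+O(1))$. These satisfy the stated bounds if $N_0$ is large. We take $\widehat f(x)=n^{-1}\sum_jK(X_j)$.

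Either $\xi=\xi_N$ or $N=N_0$. In both cases $\sqrt N|\xi-1|\le C$, so $|\pi_j(\xi)|\le CN^{j/2}$ for $j\le m$, and $|b|\le CN^{m/2}$.

The Taylor polynomial of $G_p$ of degree $m$ at $1$ has error at most $C|y-1|^{m+1}(y^{-C}+e^{Cy})$. Hence the squared distance in $L^2(\gamma)$ from $G_p$ to the polynomials of degree at most $m$ is $O(N^{-m-1})$. It follows that
$$\int(bG_p)^2\gamma\le\sum_{j=0}^m\frac{\pi_j(\xi)^2}{j!\,\kappa_j}+Cb^2N^{-m-1}\le C .$$
Since $\sup\gamma\le C\sqrt N$, we get $\int F^2\le C\sqrt N$. The Cauchy–Schwarz inequality gives $\int|F||y-\xi|^jdy\le CN^{-j/2}$ for $j\le m+2$. After rescaling,
$$\int K^2\le C/h,\qquad\int|K(y)||y-x|^jdy\le Ch^j\quad(j\le m+2).$$
So the variance is at most $C/(nh)$. By Eq. (12) and Taylor's theorem, the absolute bias on $\mathcal F_{m+1}$ is at most $Ch^{m+1}$. This proves Eq. (4).

If $x\ge h\sqrt{N_0}$, then $\xi=\xi_N$. In that case $\pi_{m+1}(y)-\kappa_{m+1}(y-\xi)^{m+1}$ has degree at most $m$ and vanishes at $\xi$. By Eq. (12),
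$$\Big|\int K(y)(y-x)^{m+1}dy\Big|=\frac{\lambda^{m+1}|b\,\psi_{m+1}(p)|}{\kappa_{m+1}}\le\frac{Ch^{m+1}}{\sqrt N}=\frac{Ch^{m+2}}x .$$
The absolute bias on $\mathcal F_{m+2}$ is therefore at most $C(1+x^{-1})h^{m+2}$. This proves Eq. (5). ∎

## Proof of Theorem 2.8

Put $\sigma=\min(\sigma_1,\sigma_2)$. Under $f_l$, the expectation of $A_i$ is
$$J_i=f_l(0)B_i(1+ld_i),\qquad B_i=\int K_i(y)e^{-y/2}dy,\qquad d_i=\frac{\mu_i}{2+\theta_i}.$$
By A1 and Jensen's inequality, $e^{-M/2}\le B_i\le1$ and $\theta_i\le M$. In particular, the $J_i$ are bounded away from zero.

Let $\beta_l=J_1^2/J_2-f_l(0)$ and $B=B_1^2/B_2$. Then
$$(1+ld_2)\beta_l/f_l(0)=B(1+ld_1)^2-(1+ld_2).$$
The second difference of the right side over $l=0,1,2$ is $2Bd_1^2$. Hence
$$\max_l|\beta_l|\ge c\mu_1^2\ge c\sigma^2.\tag{13}$$

Stirling's formula gives $\sup K_i\le C/\sigma_i$ for $a_i\ge1$. So $A_i-J_i=O_P((n\sigma)^{-1/2})$, which tends to zero by A2. With $F=2K_1/J_1-K_2/J_2$, Taylor expansion gives
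$$\frac{A_1^2}{A_2}-f_l(0)=\beta_l+\frac{J_1^2}{J_2}\cdot\frac1n\sum_{j=1}^n\{F(X_j)-1\}+O_P\Big(\frac1{n\sigma}\Big).\tag{14}$$

Suppose that the maximal MSE is $o(n^{-4/5})$ along a subsequence. By Eq. (14), all $\beta_l\to0$, and so $\sigma\to0$ by Eq. (13). We may assume that $\sigma_1/\sigma_2$ converges in $[0,\infty]$.

Let $I$ be the union of the intervals $[\mu_i-R\sigma_i,\mu_i+R\sigma_i]$ over those $i$ for which $\sigma_i=O(\sigma)$. Each such kernel has mass at most $R^{-2}$ outside $I$. Any other kernel has mass $o(1)$ inside $I$. For a fixed large $R$, the integral $\int_IFf_l$ is therefore eventually within $1/2$ of one of the values $1$, $2$ and $-1$. Since $|I|=O(\sigma)$, the Cauchy–Schwarz inequality gives $\int F^2f_l\ge c/\sigma$. Thus $Var[F(X_1)]\asymp1/\sigma$.

Moreover, $|F|\le C/\sigma=o(\sqrt{n/\sigma})$. By Lindeberg's theorem, the random part of Eq. (14) is asymptotically centered normal, on a scale of order $(n\sigma)^{-1/2}$. With probability bounded away from zero, the absolute error thus exceeds $|\beta_l|+c(n\sigma)^{-1/2}$. By Eq. (13),
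$$\max_lMSE_{f_l}[A_1^2/A_2]\ge c\Big(\sigma^4+\frac1{n\sigma}\Big)\ge cn^{-4/5},$$
which is a contradiction. ∎
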